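# Private Noisy Sums with Heavy-tailed Data: The Price of High Confidence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many differentially private (DP) estimators add noise to a sum of per-sample vectors and post-process the result. We ask how light the error tail of such an estimator can be when the data have bounded $p$-th moments in every direction. With $n$ samples in $\mathbb R^d$, failure probability $e^{-L}$ and $\rho$-concentrated DP, the known lower bound for mean estimation is $\sqrt{(d+L)/n}+(d/(n\sqrt\rho))^{1-1/p}$. We show that using a single noisy sum costs an additional $(\sqrt d\,L/n)^{1-1/p}$, up to logarithms, whatever the features, the noise distribution and the post-processing. Plain clipping is therefore optimal in one round. We then give a method that uses $O(\ln^2 n)$ adaptively chosen Gaussian sums and replaces $L$ in this term by $L^{3/4}\rho^{-1/4}$. Up to logarithms, no number of Gaussian sums does better if $L\ge\rho^3d^2$ or if $\rho\le d^{-2/5}$.

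## I. Introduction

A standard way to obtain differential privacy [2] is to map each sample to a bounded vector, sum these vectors and add noise. Noisy gradient methods [4] repeat this step many times. With heavy-tailed data the map is usually clipping to a radius $R$.

Zhao et al. [1] study this approach for gradients with bounded $p$-th moments in every direction. Their union bound over the parameter space needs a failure probability $\beta$ that is exponentially small in $d$. Write $L=\ln(1/\beta)$. Their error bound for the clipped mean contains a subexponential term $RL/n$, which exceeds the privacy noise once $\epsilon>1/\sqrt d$. To remove it, they add noise to about $L$ group means and apply a robust estimator to the noisy means. However, their guarantee for this estimator [1, Theorem 5] requires $\epsilon\lesssim\sqrt{\ln(1/\delta)/L}$. In that range its noise term is already at least of order $RL/n$.

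Both estimators in [1] see the data only through a noisy sum. Other private estimators, based on the exponential mechanism, do have subgaussian tails [5]. This raises the following question: *if the noise is added to a sum first, how much of the subexponential term can be removed afterwards?*

We state the results under $\rho$-concentrated DP, where $\sqrt\rho$ plays the role of $\epsilon$. All rates have the form

$$\mathcal R(m)=\min\left\{1,\ \sqrt{\frac{d+L}{n}}+\left(\frac{d/\sqrt\rho+m}{n}\right)^{1-\frac1p}\right\}.\tag{1}$$

Every private estimator has error at least of order $\mathcal R(0)$, so $m$ measures the extra cost.

*1) One round.* The optimal value is $m=\sqrt d\,L$ up to logarithms, and simple clipping attains it. The lower bound allows arbitrary features, noise distributions and post-processing. It also applies when privacy is amplified by random grouping or shuffling.

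*2) Many rounds.* We propose *iterated clipping*, a noisy block power iteration that discards samples with large projections on the current iterate. It attains

$$m_*=\sqrt d\,L^{3/4}\rho^{-1/4}.\tag{2}$$

Conversely, any number of adaptively chosen Gaussian sums, reusing the same data, must pay $\min\{m_*,L/\rho\}$ up to logarithms.

| Estimators | Upper bound on $m$ | Lower bound on $m$ |
|---|---|---|
| All private estimators ($p=2$, $L\le d$) | $0$ [5] | $0$ |
| **One noisy sum** | $\sqrt d\,L$ | $\sqrt d\,L$ |
| **Any number of Gaussian sums** | $m_*$ | $\min\{m_*,L/\rho\}$ |

*Table I. The extra cost in (1) for $1/d\le\rho\le1$, without logarithmic factors.*

For example, take $\beta=e^{-d}$ and $\rho=d^{-1/3}$. A small constant error then needs $\tilde\Theta(d^{7/6})$ samples in general, $\tilde\Theta(d^{4/3})$ with many Gaussian sums, and $\tilde\Theta(d^{3/2})$ with one. The rates in the last row of Table I agree except when $d^{2/3}\rho^{-1/3}<L<\rho^3d^2$. This range is empty if $\rho\le d^{-2/5}$. We do not determine the rate inside it.

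## II. Related Work

**DP estimation with heavy tails.** At constant confidence, the optimal rate under directional moment bounds is known [6], [7], and has been extended to user-level privacy [9]. For $p=2$, the estimator of [5] attains error $\tilde O(\sqrt{(d+L)/(n\epsilon)})$ under pure DP. High-probability bounds for private optimization under norm moments appear in [8]. The lower bounds in these works apply to all private algorithms, so they cannot detect the cost studied here.

**Subgaussian estimation and filtering.** Without privacy, the optimal error is $\sqrt{(d+L)/n}$ [10]. For $p=2$, the term $\sqrt d\,L$ appears in the upper bound for clipped SGD in [11]. Spectral filtering [12] achieves nearly subgaussian rates because most samples form a well-behaved subset [13]. Our algorithm builds on this idea, on randomly sketched outlier scores [14], and on the noisy power method [15]. The private filter of [16] needs about $d^{3/2}$ samples.

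**Lower bounds for restricted protocols.** Hiding a direction by matching moments is a standard technique for statistical queries [17]. Our one-round proof uses the version of Dagan and Feldman [18], with mixtures of product distributions on a randomly signed cube. That argument does not handle adaptive reuse of the samples. For many rounds we instead compare likelihoods through the Gibbs variational principle. We know of no earlier confidence lower bound for either class of estimators.

## III. Preliminaries

Throughout, $n,d\ge2$, $L\ge5$ and $1/d\le\rho\le1$. Constants in $\lesssim$ depend only on $p$, and $\tilde O$ also hides powers of $\ln(ndL)$. For matrices, $\|\cdot\|$ is the operator norm. For signed measures, it is the total mass of the absolute value.

**Definition 1** ([2], [3]). An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\Pr(\mathcal A(D)\in E)\le e^\epsilon\Pr(\mathcal A(D')\in E)+\delta$ for all events $E$ and all datasets $D,D'$ differing in one sample. It is $\rho$-concentrated DP ($\rho$-CDP) if, for all such datasets and all $a>1$, the Rényi divergence of order $a$ between the outputs is at most $a\rho$.

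**Definition 2** (Noisy-sum protocol). The protocol has a fixed finite number of rounds. In round $t$, it uses public randomness and $Y_1,\dots,Y_{t-1}$ to choose measurable maps $\phi_{t,i}:\mathbb R^d\to\mathbb R^{D_t}$, and observes

$$Y_t=\sum_{i=1}^n\phi_{t,i}(X_i)+N_t,\qquad N_t\sim\mathcal N(0,I).$$

Its output is any function of the transcript and the public randomness. It has *budget* $\rho$ if, for every value of these two and all $i,x,x'$,

$$\sum_t\|\phi_{t,i}(x)-\phi_{t,i}(x')\|^2\le2\rho.\tag{3}$$

There is no restriction on the dimensions $D_t$ or on computation. We use four standard facts.

**Lemma 1.**

(1) The transcript of a protocol with budget $\rho$ is $\rho$-CDP [3], [19].

(2) $\rho$-CDP implies $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP [3].

(3) Let the samples be independent with finite support, and let $O$ be a $\rho$-CDP output. Then $r_i(x)=\Pr(X_i=x\mid O)/\Pr(X_i=x)$ satisfies $\mathbb E\,r_i(x)=1$ and $\mathbb E(r_i(x)-1)^2\le7\rho$.

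(4) If $P(E)\le\beta$, then $Q(E)\le(\mathrm{KL}(Q\|P)+\ln2)/L$. This is below $1/5$ when $\mathrm{KL}(Q\|P)\le L/20$.

In fact (3), the expectation is the $\chi^2$-divergence between the law of $O$ given $X_i=x$ and its unconditional law. By joint convexity it is at most $e^{2\rho}-1\le7\rho$. Fact (4) is data processing applied to the indicator of $E$.

The moment condition is that of [1], normalized to one.

**Assumption 1.** The samples are i.i.d. with mean $\mu$, and for a fixed $p\ge2$ we have $\mathbb E|\langle u,X\rangle|^p\le1$ for every unit vector $u$.

An estimator has *radius* $r$ if $\Pr(\|\hat\mu-\mu\|>r)\le\beta$ for every distribution satisfying Assumption 1. The estimator $\hat\mu=0$ has radius one, which accounts for the minimum in (1). The following bound is essentially known [7], [10]. Appendix B derives it in the form we need.

**Theorem 1.** Every estimator has radius $\gtrsim\min\{1,\sqrt{(d+L)/n}\}$. Every $\rho$-CDP estimator has radius $\gtrsim\mathcal R(0)$.

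Our two lower bounds share a family of distributions. For $0<\eta\le\gamma\le1/32$, set

$$\theta=\frac1{4\sqrt d},\qquad\tau=\frac{\gamma^{-1/p}}{4\sqrt p},\qquad K=8d^{p/2},\qquad\mathcal C=\{\pm\tau\}^d.$$

For $v\in\{\pm1\}^d$ and $s\in[-1,1]$, let $U_{s,v}$ be the law of $\tau\xi$, where $\xi\in\{\pm1\}^d$ has independent coordinates and mean $sv$. Let $U$ be uniform on $\mathcal C$. For a signed measure $\nu$, write $U_{\nu,v}=\int U_{s,v}\,d\nu(s)$. Given a probability measure $H$ on $[-1,1]$, define

$$\begin{aligned}\tilde P_{v,H}&=(1-\gamma-\eta)\delta_0+\gamma U_{\theta,v}+\eta U_{H,v},\\ P_{v,H}&=(1-\gamma-\eta/K)\delta_0+\gamma U_{\theta,v}+(\eta/K)U_{H,v}.\end{aligned}\tag{4}$$

The last component represents outliers. The data will come from $P_{v,H}$, and $\tilde P_{v,H}$ describes a sample with unusually many outliers.

**Lemma 2.** $P_{v,H}$ satisfies Assumption 1. Its mean is a positive multiple of $v$, with norm at least $\alpha(\gamma):=\gamma^{1-1/p}/(32\sqrt p)$. Moreover, $\tilde P_{v,H}\ge P_{v,H}$ on $\mathcal C$, and

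$$\mathrm{KL}(\tilde P_{v,H}\|P_{v,H})\le\sum_{x\in\mathcal C}\tilde P_{v,H}(x)\ln\frac{\tilde P_{v,H}(x)}{P_{v,H}(x)}\le\eta\ln K.$$

Below, $\mathbb E_v$ denotes the average over uniform $v\in\{\pm1\}^d$.

**Lemma 3.** If $|\int s^j\,d\nu(s)|\le\zeta$ for all integers $j\ge0$, then every vector-valued function $f$ on $\mathcal C$ satisfies

$$\mathbb E_v\Big\|\int f\,dU_{\nu,v}\Big\|^2\le\zeta^2\max_{x\in\mathcal C}\|f(x)\|^2.$$

Both lemmas are proved in Appendix A.

## IV. One-Round Methods

### A. Simple Clipping

Let $\mathrm{Clip}(x,R)=\min\{1,R/\|x\|\}x$. The first estimator of [1] is

$$\hat\mu=\frac1n\sum_{i=1}^n\mathrm{Clip}(X_i,R)+\mathcal N\Big(0,\frac{2R^2}{\rho n^2}I\Big).$$

It is a one-round protocol with budget $\rho$. Standard tools, including a directional bias bound as in [6], give the following guarantee.

**Theorem 2.** With a suitable $R$, simple clipping (or the zero estimator) has radius $O(\mathcal R(\sqrt d\,L))$.

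*Proof.* Lemma 7 in Appendix G with $b=1$, together with Gaussian concentration, gives with probability at least $1-\beta$

$$\|\hat\mu-\mu\|\lesssim\sqrt{\frac{d+L}n}+\frac Rn\left(L+\sqrt{\frac{d+L}\rho}\right)+\left(\frac{\sqrt d}R\right)^{p-1}.$$

Let $M=d/\sqrt\rho+\sqrt d\,L$. Since $\rho\ge1/d$, the middle term is $O(RM/(n\sqrt d))$. Take $R=\sqrt d\,(n/M)^{1/p}$. ∎

### B. Lower Bound

The next theorem does not require Gaussian noise or a small $\epsilon$.

**Theorem 3.** Let $W$ be any random vector independent of the data. Suppose that $Y=\sum_i\phi_i(X_i)+W$ is $(\epsilon,\delta)$-DP with $\delta\le1/(16\sqrt d\,L)$. Then every estimator computed from $Y$ has radius

$$\gtrsim\min\left\{1,\ \frac{\sqrt d\,L}{n\,(\epsilon+\ln(dL))\ln d}\right\}^{1-\frac1p}.$$

The maps $\phi_i$ may be random, provided that privacy holds for each of their realizations.

The proof is in Appendix C. It shows that about $L$ outliers can make two distributions with opposite mean directions agree on all polynomials of logarithmic degree. A private release chosen in advance then cannot distinguish them for most $v$.

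By Lemma 1(2) and Theorems 1–3, the optimal radius of one-round protocols with budget $\rho$ is $\tilde\Theta(\mathcal R(\sqrt d\,L))$.

The noisy group means of [1] are also covered. Here $\phi_i$ places a multiple of the clipped sample in the block of its group. Given the partition, this release is $\rho'$-CDP with $\rho'<1$ [1, Appendix E]. Theorem 3 applies with this unamplified privacy level, so no way of combining the noisy group means removes the term $\sqrt d\,L$.

## V. Iterated Clipping Method

### A. Intuition

Put $y_i=\mathrm{Clip}(X_i,R)/R$. At confidence $1-e^{-L}$, an estimator must tolerate about $L$ outliers. Suppose that each has inner product $s$ with an unknown direction. Together they move $\sum_iy_i$ by $Ls$ and add $Ls^2$ to $\sum_iy_iy_i^\top$ in that direction.

With several rounds, a protocol can find this direction and discard the outliers. However, noise of scale $1/\sqrt\rho$ cancels a signal of size $\sqrt{L/\rho}$ with probability about $e^{-L}$. Setting $Ls^2=\sqrt{L/\rho}$ leaves an undetected shift $Ls=L^{3/4}\rho^{-1/4}$. This suggests the rate (2).

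### B. The Mean Estimation Algorithm

**Theorem 4.** There is a protocol with budget $\rho$, $O(\ln^2n)$ rounds and $\tilde O(ndL)$ arithmetic operations whose radius is $\tilde O(\mathcal R(m_*))$.

For $A\subseteq[n]$, write $\Sigma_A=\sum_{i\in A}y_iy_i^\top$. Let $J=\lceil\log_2n\rceil$, and let $T=O(\ln n)$ be the least positive integer with $2^T\ge en(nT+1)^4$. Set

$$k=\big\lceil L+\ln((J+1)(nT+1)+3)\big\rceil,\qquad\kappa=\ln d+\frac{6n}{R^2},\qquad\lambda_0=400T\kappa+\sqrt{\frac{192Tk}\rho}.$$

> **Algorithm 1: Iterated clipping**
>
> 1. Set $A=[n]$.
> 2. For $\lambda=2^J\lambda_0,\,2^{J-1}\lambda_0,\dots,\lambda_0$, run the following *phase*.
>    - Draw a public standard Gaussian matrix $V_0\in\mathbb R^{d\times k}$.
>    - For $t=0,\dots,T-1$, first remove from $A$ every $i$ with $\|V_t^\top y_i\|>6\sqrt k$. Then release $V_{t+1}=\lambda^{-1}\Sigma_AV_t+N_{t+1}$, with $N_{t+1}$ standard Gaussian.
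> 3. Return $\hat\mu=\frac Rn\big(\sum_{i\in A}y_i+\frac2{\sqrt\rho}N\big)$, with $N\sim\mathcal N(0,I)$.

*1) Privacy.* The set $A$ is never released. Whether $i\in A$ depends only on $X_i$ and on public quantities, so the algorithm is a noisy-sum protocol. In a phase, one sample contributes a matrix of Frobenius norm at most $6\sqrt k/\lambda$ per round. All phases together contribute at most $\frac43\cdot144Tk/\lambda_0^2\le\rho$ to (3). Step 3 contributes at most $\rho$.

*2) A good subset.* The following is a version of the stability property in [13]. Appendix D gives a short proof.

**Lemma 4.** With probability at least $1-e^{-k}$, there is a set $G\subseteq[n]$, determined by the data, with $|G|\ge n-3k$ and $\|\Sigma_G\|\le\kappa$.

*3) Progress in one phase.* Each phase halves the bound on the second moment while removing few good samples.

**Lemma 5.** Fix data for which $G$ exists, and condition on the past. Suppose that a phase starts with $\|\Sigma_A\|\le4\lambda$. With probability at least $1-(nT+1)e^{-k}$, it removes at most $k\lambda_0/(2\lambda)$ members of $G$ and ends with $\|\Sigma_A\|\le2\lambda$.

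The proof is in Appendix E. If a large eigenvalue survived the phase, the iteration would amplify each of the $k$ columns exponentially. There are too few possible patterns of removals to prevent this in all columns at once.

*Proof of Theorem 4.* The first phase starts with $\|\Sigma_A\|\le n\le4\lambda$. On the events of Lemmas 4 and 5, induction over the phases shows that the final set satisfies $\|\Sigma_A\|\le2\lambda_0$ and $|A|\ge n-4k$.

Let $b=\sqrt{\lambda_0/k}$, and let $\psi_b$ be truncation to $[-b,b]$. Since $|z-\psi_b(z)|\le z^2/b$, every unit vector $u$ satisfies

$$\Big|\sum_{i\in A}\langle u,y_i\rangle-\sum_{i=1}^n\psi_b(\langle u,y_i\rangle)\Big|\le\frac{2\lambda_0}b+4kb,$$

$$n\,\big|\mathbb E\psi_b(\langle u,y_1\rangle)-\mathbb E\langle u,y_1\rangle\big|\le\frac n{R^2b}\le\frac{\lambda_0}b.$$

Lemma 7 now gives, except with probability $e^{-k}$,

$$\Big\|\sum_{i\in A}y_i-n\mathbb Ey_1\Big\|\lesssim\frac{\sqrt{n(d+k)}}R+\sqrt{k\lambda_0}.$$

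Also $\|N\|\le\sqrt d+\sqrt{2k}$ except with probability $e^{-k}$. By the choice of $k$, all failure probabilities sum to at most $\beta$. Adding the clipping bias from Lemma 7, we obtain

$$\|\hat\mu-\mu\|\lesssim\sqrt{\frac{d+Tk}n}+\frac Rn\left(\sqrt{\frac{d+k}\rho}+\sqrt{Tk\ln d}+\frac{k^{3/4}T^{1/4}}{\rho^{1/4}}\right)+\left(\frac{\sqrt d}R\right)^{p-1}.$$

Let $M=d/\sqrt\rho+m_*$. We have $\sqrt{dL/\rho}\le M$: this is clear for $L\le d$, and otherwise it follows from $\rho L\ge1$. The middle term is therefore $\tilde O(RM/(n\sqrt d))$. Take $R=\sqrt d\,(n/M)^{1/p}$, and use the zero estimator if the resulting bound exceeds one. ∎

### C. Lower Bound for Any Number of Rounds

**Theorem 5.** Every noisy-sum protocol with budget $\rho$ has radius

$$\gtrsim\mathcal R\left(\min\left\{\frac{m_*}{\ln d},\ \frac L\rho\right\}\right).$$

We have $m_*\le L/\rho$ when $L\ge\rho^3d^2$, and $m_*\le d/\sqrt\rho$ when $L\le d^{2/3}\rho^{-1/3}$. In both cases Algorithm 1 is optimal up to logarithms. If $\rho\le d^{-2/5}$, these cases cover every confidence level.

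For the proof, fix $s\in[\theta,1]$ and take $H=\delta_{-s}$ and $\eta=\gamma\theta/s$ in (4). Write $P_v$ and $\tilde P_v$ for the two distributions. The outliers make the mean of $\tilde P_v$ exactly zero. We compare with

$$P_0=(1-\gamma-\eta)\delta_0+(\gamma+\eta)U,$$

which does not depend on $v$. Let $\mathbb P_v$ and $\mathbb P_0$ be the joint laws of the transcript and the public randomness under $P_v$ and $P_0$.

**Lemma 6.** With $m=n\gamma$, every protocol with budget $\rho$ satisfies

$$\mathbb E_v\,\mathrm{KL}(\mathbb P_0\|\mathbb P_v)\le\frac{\rho m^2s^2}d+\frac{m\ln K}{s\sqrt d}+58\rho m.$$

The first term pays for the noise to hide the second moment of the outliers, and the second pays for the outliers to occur. The third comes from handling the dependence among samples given the transcript. It is the source of the term $L/\rho$. The proof is in Appendix F.

*Proof of Theorem 5.* Let $s=(\rho L)^{-1/4}$, so that $m_*=\sqrt d\,Ls$. If $s>1$, then $m_*\le\sqrt d/\rho\le d/\sqrt\rho$. If $s<\theta$, then $m_*\le L$. In both cases $\mathcal R(m_*)\lesssim\mathcal R(0)$, and Theorem 1 applies.

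Otherwise take

$$m=n\gamma=\min\left\{\frac n{32},\ \frac{m_*}{60\ln K},\ \frac L{3600\rho}\right\}.$$

Each term in Lemma 6 is then at most $L/60$. Let $E_v=\{\langle\hat\mu,v\rangle\le0\}$. Since $\mathbb P_0$ does not depend on $v$, we have $\mathbb E_v\mathbb P_0(E_v)\ge1/2$. If $\mathbb P_v(E_v)\le\beta$ held for all $v$, Lemma 1(4) would bound this average by $1/5$. Hence

$$\mathbb P_v(E_v)>\beta\quad\text{for some }v.\tag{5}$$

On $E_v$, the error is at least $\alpha(\gamma)$ by Lemma 2. Combining this with Theorem 1 proves the claim. ∎

### D. Application in DP Optimization

Full-batch noisy gradient methods with Gaussian composition are noisy-sum protocols, for any per-sample clipping rule, preconditioner, momentum and step sizes. Consider the loss $l(w,x)=-\langle w,x\rangle$ on the unit ball. Under Assumption 1, it satisfies all the assumptions of [1].

**Corollary 1.** Suppose that $1\le\rho L\le256d^2$. For every protocol with budget $\rho$, there is a distribution satisfying Assumption 1 on which, with probability greater than $\beta$, the excess risk is

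$$\gtrsim\min\left\{1,\ \frac{m_*}{n\ln d},\ \frac L{n\rho}\right\}^{1-\frac1p}.$$

*Proof.* The hypothesis gives $s\in[\theta,1]$. The argument for (5) applies to any output $\hat w$. On $E_v$, the excess risk $\|\mu\|-\langle\hat w,\mu\rangle$ is at least $\alpha(\gamma)$. ∎

For this loss, $\hat w=\hat\mu/\|\hat\mu\|$ has excess risk at most $2\|\hat\mu-\mu\|$, so Theorem 4 gives a corresponding upper bound. The corollary concerns high confidence and does not conflict with bounds on expected risk.

## VI. Conclusion

A single private noisy sum cannot avoid the subexponential term of clipping. Adaptively chosen Gaussian sums reduce the exponent of $\ln(1/\beta)$ in that term from $1$ to $3/4$. The resulting rate is optimal up to logarithms whenever $L\ge\rho^3d^2$ or $\rho\le d^{-2/5}$.

Two questions remain. The first is the rate for $d^{2/3}\rho^{-1/3}<L<\rho^3d^2$, a range that includes constant $\rho$ with $L=d$. The second is whether Theorem 5 extends to protocols whose budget is reduced by amplification through hidden subsampling.

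## References

[1] P. Zhao, J. Wu, Z. Liu, C. Wang, R. Fan, and Q. Li, "Differential private stochastic optimization with heavy-tailed data: Towards optimal rates," arXiv, August 2024.

[2] C. Dwork, F. McSherry, K. Nissim, and A. Smith, "Calibrating noise to sensitivity in private data analysis," TCC, 2006.

[3] M. Bun and T. Steinke, "Concentrated differential privacy: Simplifications, extensions, and lower bounds," TCC, 2016.

[4] M. Abadi et al., "Deep learning with differential privacy," CCS, 2016.

[5] S. B. Hopkins, G. Kamath, and M. Majid, "Efficient mean estimation with pure differential privacy via a sum-of-squares exponential mechanism," STOC, 2022.

[6] G. Kamath, V. Singhal, and J. Ullman, "Private mean estimation of heavy-tailed distributions," COLT, 2020.

[7] S. Narayanan, "Better and simpler lower bounds for differentially private statistical estimation," arXiv:2310.06289.

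[8] A. Lowy, "Optimal rates for pure ε-differentially private stochastic convex optimization with heavy tails," arXiv:2604.06492.

[9] A. Lowy, "Optimal user-level private stochastic convex optimization and mean estimation with heavy tails," arXiv:2611.28460.

[10] G. Lugosi and S. Mendelson, "Sub-Gaussian estimators of the mean of a random vector," Annals of Statistics, 2019.

[11] A. Das, D. Nagaraj, S. Pal, A. Suggala, and P. Varshney, "Near-optimal streaming heavy-tailed statistical estimation with clipped SGD," NeurIPS, 2024.

[12] I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra, and A. Stewart, "Robust estimators in high dimensions without the computational intractability," FOCS, 2016.

[13] I. Diakonikolas, D. Kane, and A. Pensia, "Outlier robust mean estimation with subgaussian rates via stability," NeurIPS, 2020.

[14] Y. Dong, S. B. Hopkins, and J. Li, "Quantum entropy scoring for fast robust mean estimation and improved outlier detection," NeurIPS, 2019.

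[15] M. Hardt and E. Price, "The noisy power method: A meta algorithm with applications," NeurIPS, 2014.

[16] X. Liu, W. Kong, S. Kakade, and S. Oh, "Robust and differentially private mean estimation," NeurIPS, 2021.

[17] I. Diakonikolas, D. Kane, and A. Stewart, "Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures," FOCS, 2017.

[18] Y. Dagan and V. Feldman, "Interaction is necessary for distributed learning with privacy or communication constraints," STOC, 2020.

[19] V. Feldman and T. Zrnic, "Individual privacy accounting via a Rényi filter," NeurIPS, 2021.

[20] R. Gill and B. Levit, "Applications of the van Trees inequality: A Bayesian Cramér–Rao bound," Bernoulli, 1995.

[21] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.

## Appendix A. Proofs of Lemmas 2 and 3

**Lemma 2.** Let $\xi\in\{\pm1\}^d$ have independent coordinates with $\|\mathbb E\xi\|\le1/4$. For a unit vector $u$, symmetrization and Khintchine's inequality give

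$$(\mathbb E|\langle u,\xi\rangle|^p)^{1/p}\le\tfrac14+2\sqrt p\le3\sqrt p.\tag{6}$$

For the outliers we use $|\langle u,\xi\rangle|\le\sqrt d$. The $p$-th moment under $P_{v,H}$ is thus at most

$$\tau^p\big(\gamma(3\sqrt p)^p+\eta/8\big)\le\tau^p\gamma(4\sqrt p)^p=1.$$

The mean is $\tau\big(\gamma\theta+(\eta/K)\int s\,dH\big)v$. Since $\eta/K\le\gamma\theta/2$, the coefficient is positive and the norm is at least $\tau\gamma/8=\alpha(\gamma)$.

The atom at zero contributes a negative amount to the divergence. On $\mathcal C$, apply the log-sum inequality

$$(a+b)\ln\frac{a+b}{a+b/K}\le b\ln K$$

with $a=\gamma U_{\theta,v}(x)$ and $b=\eta U_{H,v}(x)$, and sum over $x$. ∎

**Lemma 3.** Write $v^S=\prod_{j\in S}v_j$. The density of $U_{s,v}$ with respect to $U$ is $\prod_j(1+sv_j\xi_j)=\sum_Ss^{|S|}v^S\xi^S$. With $\hat f(S)=\mathbb E_U[f(\tau\xi)\xi^S]$, this gives

$$\int f\,dU_{\nu,v}=\sum_S\hat f(S)\,v^S\int s^{|S|}\,d\nu(s).$$

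Apply Parseval's identity in $v$ and then in $\xi$. ∎

## Appendix B. Proof of Theorem 1

The distributions $\mathcal N(\mu,I/(16p))$ with $\|\mu\|\le1/2$ satisfy Assumption 1. The first claim is the classical lower bound for this Gaussian location family.

For the privacy term, take $\gamma=\min\{1,d/(n\sqrt\rho)\}$ and $\tau=\gamma^{-1/p}/(4\sqrt p)$. Let $X=\tau\xi$ with probability $\gamma$ and $X=0$ otherwise. Here $\xi\in\{\pm1\}^d$ has independent coordinates and mean $a\in[-\theta,\theta]^d$. By (6), Assumption 1 holds, and $\mu=\gamma\tau a$.

The score of one sample has coordinates $S_j=\mathbf 1(X\ne0)(\xi_j-a_j)/(1-a_j^2)$. Given $X\ne0$, they are centered and orthogonal, with second moments at most $2$. For the output $O$, Bessel's inequality and Lemma 1(3) give

$$\mathbb E\big\|\mathbb E[S(X_i)\mid O]\big\|^2=\gamma^2\,\mathbb E\big\|\mathbb E_\xi[S(\tau\xi)(r_i(\tau\xi)-1)]\big\|^2\le14\gamma^2\rho.$$

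The score of $O$ is $\sum_i\mathbb E[S(X_i)\mid O]$. Its Fisher information $I(a)$ therefore has trace at most $14n^2\gamma^2\rho\le14d^2$.

For a product prior with information $I_0$ per coordinate, the van Trees inequality [20] states that

$$\mathbb E\|\hat a-a\|^2\ge\frac{d^2}{\mathbb E\,\mathrm{tr}\,I(a)+dI_0}.$$

The squared cosine prior on $[-\theta,\theta]$ has $I_0=\pi^2/\theta^2\le158d$, so the right side is at least $1/172$. Let $\hat a$ be the projection of $\hat\mu/(\gamma\tau)$ onto $[-\theta,\theta]^d$. If $\hat\mu$ has radius $r$, the left side is at most $r^2/(\gamma\tau)^2+\beta/4$. Hence $r\ge\gamma\tau/20\gtrsim\gamma^{1-1/p}$. ∎

## Appendix C. Proof of Theorem 3

Let $q=\lceil\log_2(16e^\epsilon\sqrt d\,L)\rceil$. If $q>\sqrt d$, the claimed bound is $\lesssim\min\{1,\sqrt{L/n}\}$ and follows from the first part of Theorem 1. Assume that $q\le\sqrt d$.

**Matching moments.** Let $h$ be a polynomial of degree at most $q$ with $|h|\le1$ on $[-\frac12,\frac12]$. Bernstein's inequality gives $|h'(s)|\le q/\sqrt{1/4-s^2}$, and hence $|h(\theta)-h(-\theta)|\le5q\theta$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\sigma$ on $[-\frac12,\frac12]$ with $\|\sigma\|\le5q\theta$ and

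$$\int h\,d\sigma=h(\theta)-h(-\theta)\qquad\text{whenever }\deg h\le q.$$

Taking $h=1$ shows that its positive and negative parts $\sigma^\pm$ have the same mass $\omega$, and $0<\omega\le q/\sqrt d\le1$. Set

$$\gamma=\min\left\{\frac1{32},\ \frac{\sqrt d\,L}{20nq\ln K}\right\},\qquad\eta=\gamma\omega,$$

$$\tilde P_v^\pm=(1-\gamma-\eta)\delta_0+\gamma U_{\pm\theta,v}+\gamma U_{\sigma^\mp,v}.$$

Since $U_{-s,v}=U_{s,-v}$, these have the form (4) with directions $\pm v$. Let $P_v^\pm$ be the corresponding distributions that satisfy Assumption 1.

We have $\tilde P_v^+-\tilde P_v^-=U_{\nu,v}$ for $\nu=\gamma(\delta_\theta-\delta_{-\theta}-\sigma)$. This measure is supported on $[-\frac12,\frac12]$, has $\|\nu\|\le4\gamma$, and has vanishing moments up to order $q$. All its moments are therefore at most $4\gamma2^{-q}$ in absolute value.

**The releases are close.** Fix the maps and an index $i$, and let $M_x$ be the law of $\phi_i(x)+W$. The other samples only translate this law, so privacy implies $M_x(E)\le e^\epsilon M_0(E)+\delta$. Thus $M_x=f_xM_0+M_x'$, where $0\le f_x\le e^\epsilon$ and $M'_x$ is a positive measure of mass at most $\delta$.

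Apply Lemma 3 to $x\mapsto f_x(y)$ for each $y$, and integrate against $M_0$. This gives

$$\mathbb E_v\Big\|\int M_x\,dU_{\nu,v}(x)\Big\|\le4\gamma(e^\epsilon2^{-q}+\delta)\le\frac\gamma{2\sqrt d\,L}.$$

Now change the law of the samples from $\tilde P_v^+$ to $\tilde P_v^-$, one index at a time. At each step the sum over the other indices is independent of $(X_i,W)$, so adding it cannot increase total variation. The two laws of $Y$ thus have total variation distance at most $n\gamma/(4\sqrt d\,L)\le1/4$, on average over $v$. The same bound holds after averaging over random maps, even if they are revealed.

**An accurate estimator separates them.** Suppose that the radius is less than $\alpha(\gamma)$. By Lemma 2, the event $\{\pm\langle\hat\mu,v\rangle\le0\}$ has probability at most $\beta$ under $P_v^\pm$. Since $n\eta\ln K\le L/20$, Lemmas 2 and 1(4) bound its probability under $\tilde P_v^\pm$ by $1/5$. The total variation distance is then at least $3/5$ for every $v$, a contradiction. ∎

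## Appendix D. Proof of Lemma 4

Process the samples in order, starting from $S_0=0$. Define

$$a_i=\frac{y_i^\top e^{S_{i-1}}y_i}{\mathrm{tr}\,e^{S_{i-1}}},\qquad b_i=\min\Big\{1,\frac{kR^2}na_i\Big\}.$$

If $b_i<1$, put $i$ in $G$ and set $S_i=S_{i-1}+y_iy_i^\top$. Otherwise set $S_i=S_{i-1}$.

Since $\mathbb Ey_iy_i^\top\preceq R^{-2}I$, the conditional mean of $b_i$ is at most $k/n$. Using $e^b\le1+(e-1)b$ on $[0,1]$, we get $\mathbb E\exp(\sum_ib_i)\le e^{(e-1)k}$. So $\sum_ib_i\le3k$ with probability at least $1-e^{-k}$. On this event, at most $3k$ samples are rejected and $\sum_{i\in G}a_i\le3n/R^2$.

For $\|y\|\le1$ we have $e^{yy^\top}\preceq I+2yy^\top$. The Golden–Thompson inequality then gives $\mathrm{tr}\,e^{S_i}\le(1+2a_i)\,\mathrm{tr}\,e^{S_{i-1}}$ for $i\in G$. Hence

$$\|\Sigma_G\|\le\ln\mathrm{tr}\,e^{S_n}\le\ln d+6n/R^2.\qquad∎$$

## Appendix E. Proof of Lemma 5

Let $A$ be the set at the start of the phase, and let $A_t$ be the set after the removals in step $t$. Put $G'=G\cap A$. For every index set $B$ and matrix $V$,

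$$\|\Sigma_BV\|_F^2\le\|\Sigma_B\|\sum_{i\in B}\|V^\top y_i\|^2.\tag{7}$$

**Few good samples are removed.** Define a reference process driven by the same noise:

$$\bar V_0=V_0,\qquad\bar V_{t+1}=\lambda^{-1}\Sigma_{G'}\bar V_t+N_{t+1}.$$

Since $\kappa/\lambda\le1/2$, the columns of $\bar V_t$ are i.i.d. centered Gaussians with covariance at most $\frac43I$. Recall that $\Pr(\chi_k^2>5k)\le e^{-k}$. So with probability at least $1-nTe^{-k}$,

$$\|\bar V_t^\top y_i\|\le3\sqrt k\qquad\text{for all }i\text{ and all }t<T.\tag{8}$$

Assume (8). Let $\Delta_t=V_t-\bar V_t$ and $\Gamma=42k/\sqrt\lambda$. We show by induction that $\|\Delta_t\|_F\le\Gamma$, starting from $\Delta_0=0$.

Suppose that the bound holds through step $t$. A good sample removed in step $j\le t$ has $\|\Delta_j^\top y_i\|>3\sqrt k$. On the other hand, $\sum_{i\in G}\|\Delta_j^\top y_i\|^2\le\kappa\Gamma^2$. Therefore

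$$|G'\setminus A_t|\le\frac{T\kappa\Gamma^2}{9k}.\tag{9}$$

Subtracting the two recursions gives

$$\lambda\Delta_{t+1}=\Sigma_{A_t\cap G}\Delta_t-\Sigma_{G'\setminus A_t}\bar V_t+\Sigma_{A_t\setminus G}V_t.$$

We bound the three terms in Frobenius norm.

- The first is at most $\kappa\Gamma$.
- By (7), (8) and (9), the second is at most $\sqrt T\kappa\Gamma$.
- By (7) and the removal rule, the third is at most $\sqrt{4\lambda\cdot3k\cdot36k}\le21k\sqrt\lambda=\lambda\Gamma/2$.

Since $\kappa(1+\sqrt T)\le\lambda/2$, the induction is complete. By (9), the number of good samples removed is at most $196T\kappa k/\lambda\le k\lambda_0/(2\lambda)$. In particular, the phase removes at most $4k$ samples in total.

**No large eigenvalue survives.** A *schedule* specifies at most $4k$ indices and the step in which each is removed. There are at most $(nT+1)^{4k}$ schedules. Fix one for which $\|\Sigma_{A_{T-1}}\|>2\lambda$, and let $u$ be a unit top eigenvector of this matrix.

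Using the now deterministic sets $A_t$, define $V_0'=V_0$ and $V'_{t+1}=\lambda^{-1}\Sigma_{A_t}V_t'+N_{t+1}$. Consider the row vector

$$g=\lambda^{-1}u^\top\Sigma_{A_{T-1}}V'_{T-1}.$$

It equals $z^\top V_0$ plus a vector independent of $V_0$, where $z=\lambda^{-T}\Sigma_{A_0}\cdots\Sigma_{A_{T-1}}u$. Lemma 8 gives $\|z\|\ge2^T$. Conditionally on the matrices $N_t$, the $k$ entries of $g$ are independent Gaussians with standard deviation $\|z\|$. Hence

$$\Pr(\|g\|\le n)\le(n2^{-T})^k.$$

If the algorithm follows this schedule, then $V'_t=V_t$. The removal rule then forces $\|g\|\le6n\sqrt k/\lambda\le n$. So the probability that the algorithm follows any schedule with $\|\Sigma_{A_{T-1}}\|>2\lambda$ is at most

$$\big((nT+1)^4\,n2^{-T}\big)^k\le e^{-k}.$$

Together with (8), this proves the lemma. ∎

## Appendix F. Proof of Lemma 6

It suffices to prove the bound for each value of the public randomness. Put $\gamma_0=\gamma+\eta$, so that $\gamma_0\le2\gamma\le1/16$. We have $\mathbb E_v\tilde P_v=P_0$, and

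$$\tilde P_v-P_0=U_{\nu,v},\qquad\nu=\gamma\delta_\theta+\eta\delta_{-s}-\gamma_0\delta_0.$$

The moments of $\nu$ of orders zero and one vanish. The others are at most $\gamma\theta^2+\eta s^2$ in absolute value. So Lemma 3 applies with $\zeta=2\gamma\theta s=2\eta s^2$.

**The likelihood of a transcript.** Fix a transcript $Y=(Y_t)_t$. It determines all the maps $\Phi_i=(\phi_{t,i})_t$. Put $\Psi_i=\Phi_i-\Phi_i(0)$ and $\bar Y=Y-\sum_i\Phi_i(0)$. Then $\Psi_i(0)=0$, and $\|\Psi_i\|^2\le2\rho$ by (3).

If the samples have law $P$, the density of the transcript at $Y$ is a fixed constant times

$$Z(P)=\mathbb E_{x\sim P^n}e^{-\mathcal E(x)},\qquad\mathcal E(x)=\tfrac12\Big\|\bar Y-\sum_i\Psi_i(x_i)\Big\|^2.$$

The Gibbs variational principle states that

$$-\ln Z(P)=\min_Q\big\{\mathbb E_Q\mathcal E+\mathrm{KL}(Q\|P^n)\big\},\tag{10}$$

and the minimum is attained by the posterior. Let $q_i=r_iP_0$ be the marginals of the posterior under $P_0$. Jensen's inequality and superadditivity of the divergence from a product measure give

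$$-\ln Z(P_0)\ge\tfrac12\Big\|\bar Y-\sum_i\int\Psi_i\,dq_i\Big\|^2+\sum_i\mathrm{KL}(q_i\|P_0).\tag{11}$$

We will bound $-\ln Z(P_v)$ from above by inserting a product measure into (10).

**The product measure.** Let $B_i=\{x\in\mathcal C:r_i(x)\le2\}$ if $q_i(0)\ge1/2$, and let $B_i=\emptyset$ otherwise. Define

$$f_i=r_i\mathbf 1_{B_i},\qquad c_{i,v}=\int f_i\,dU_{\nu,v},\qquad q_{i,v}=q_i+f_i\cdot(\tilde P_v-P_0)-c_{i,v}\delta_0.$$

The measure $q_{i,v}$ equals $r_i\tilde P_v$ on $B_i$ and $q_i$ on $\mathcal C\setminus B_i$. Also $|c_{i,v}|\le2\gamma_0\le1/8$, and $c_{i,v}=0$ if $q_i(0)<1/2$. So $q_{i,v}$ is a probability measure.

The functions $f_i$ and $\Psi_i$ depend on $Y$ but not on $v$. Therefore

$$\mathbb E_vq_{i,v}=q_i,\qquad\mathbb E_vc_{i,v}=0,\qquad\mathbb E_vc_{i,v}^2\le4\zeta^2.$$

**Bound on the energy.** Let $Q_v=\prod_iq_{i,v}$. Under $Q_v$, the mean of $\sum_i\Psi_i(x_i)$ is

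$$\sum_i\int\Psi_i\,dq_i+\int\Big(\sum_if_i\Psi_i\Big)dU_{\nu,v}.$$

The second vector has mean zero over $v$. By Lemma 3, its mean squared norm is at most $8\rho n^2\zeta^2$. The total variance of $\sum_i\Psi_i(x_i)$ under $Q_v$ is at most $2\rho\sum_iq_{i,v}(\mathcal C)$. Hence

$$\mathbb E_v\mathbb E_{Q_v}\mathcal E\le\tfrac12\Big\|\bar Y-\sum_i\int\Psi_i\,dq_i\Big\|^2+4\rho n^2\zeta^2+\rho\sum_iq_i(\mathcal C).\tag{12}$$

**Bound on the divergence.** We split $\mathrm{KL}(q_{i,v}\|P_v)$ into three parts and average each over $v$.

On $B_i$, the summand is $r_i\tilde P_v\,[\ln r_i+\ln(\tilde P_v/P_v)]$. The last logarithm is nonnegative and $r_i\le2$. By Lemma 2, the average contribution is at most $\sum_{B_i}q_i\ln r_i+2\eta\ln K$.

On $\mathcal C\setminus B_i$, the summand is $q_i[\ln r_i+\ln(P_0/P_v)]$. On $\mathcal C$ we have $P_0\le2\gamma U$ and $P_v\ge\gamma U_{\theta,v}$. Thus

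$$\mathbb E_v\ln\frac{P_0(x)}{P_v(x)}\le\ln2-\frac d2\ln(1-\theta^2)\le1.$$

At zero, write $a=q_i(0)$ and $c=c_{i,v}$. Since $P_v(0)\ge P_0(0)$,

$$(a-c)\ln\frac{a-c}{P_v(0)}\le(a-c)\ln\frac a{P_0(0)}-c+\frac{c^2}a.$$

Either $a\ge1/2$ or $c=0$, so the average is at most $a\ln r_i(0)+8\zeta^2$. Adding the three parts gives

$$\mathbb E_v\mathrm{KL}(q_{i,v}\|P_v)\le\mathrm{KL}(q_i\|P_0)+2\eta\ln K+q_i(\mathcal C\setminus B_i)+8\zeta^2.\tag{13}$$

**Averaging over the transcript.** Note that $8\zeta^2\le32\eta^2\le\eta\ln K$. Combining (10)–(13), we get

$$\mathbb E_v\ln\frac{Z(P_0)}{Z(P_v)}\le4\rho n^2\zeta^2+3n\eta\ln K+\sum_i\big(\rho\,q_i(\mathcal C)+q_i(\mathcal C\setminus B_i)\big).$$

Now let $Y\sim\mathbb P_0$. The left side averages to $\mathbb E_v\mathrm{KL}(\mathbb P_0\|\mathbb P_v)$, and $\mathbb E\,q_i(\mathcal C)=\gamma_0$. We claim that

$$q_i(\mathcal C\setminus B_i)\le2q_i(\mathcal C\cap\{r_i>2\}).$$

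This is immediate if $q_i(0)\ge1/2$. Otherwise $q_i(\mathcal C)>1/2$, while $q_i(\mathcal C\cap\{r_i\le2\})\le2\gamma_0\le1/8$, and the claim follows.

Since $r\le2(r-1)^2$ for $r\ge2$, Lemma 1(3) gives $\mathbb E\,q_i(\mathcal C\setminus B_i)\le28\rho\gamma_0$. Therefore

$$\mathbb E_v\mathrm{KL}(\mathbb P_0\|\mathbb P_v)\le4\rho n^2\zeta^2+3n\eta\ln K+58\rho n\gamma.$$

Substituting $n\zeta=ms/(2\sqrt d)$ and $n\eta=m/(4s\sqrt d)$ completes the proof. ∎

## Appendix G. Technical Lemmas

**Lemma 7.** Under Assumption 1, $y=\mathrm{Clip}(X,R)/R$ satisfies

$$\mathbb Eyy^\top\preceq R^{-2}I,\qquad\|R\,\mathbb Ey-\mu\|\le(\sqrt d/R)^{p-1}.$$

For fixed $b,k>0$, with probability at least $1-e^{-k}$,

$$Z:=\sup_{\|u\|=1}\Big|\sum_{i=1}^n\big(\psi_b(\langle u,y_i\rangle)-\mathbb E\psi_b(\langle u,y\rangle)\big)\Big|\lesssim\frac{\sqrt{n(d+k)}}R+bk.$$

*Proof.* The first claim follows from $|\langle u,Ry\rangle|\le|\langle u,X\rangle|$. Minkowski's inequality gives $\mathbb E\|X\|^p\le d^{p/2}$. By the Hölder and Markov inequalities, the bias in direction $u$ is at most

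$$\mathbb E\big[|\langle u,X\rangle|\mathbf 1(\|X\|>R)\big]\le\Pr(\|X\|>R)^{1-1/p}\le(\sqrt d/R)^{p-1}.$$

With independent random signs $\varepsilon_i$, symmetrization and contraction give $\mathbb EZ\le4\mathbb E\|\sum_i\varepsilon_iy_i\|\le4\sqrt{nd}/R$. For functions bounded by $b$ with variance at most $\sigma^2$, Bousquet's inequality [21] gives $Z\lesssim\mathbb EZ+\sigma\sqrt{nk}+bk$ with probability at least $1-e^{-k}$. Here $\sigma=1/R$. ∎

**Lemma 8.** Let $M_0\succeq M_1\succeq\dots\succeq M_{T-1}\succeq0$, and let $u$ be a unit eigenvector of $M_{T-1}$ with eigenvalue $\Lambda>0$. Then $\|M_0M_1\cdots M_{T-1}u\|\ge\Lambda^T$.

*Proof.* Suppose that $z\ne0$ and $z^\top M_tz\ge\Lambda\|z\|^2$, and put $z'=M_tz$. Then $\|z'\|\ge\Lambda\|z\|$. Two applications of the Cauchy–Schwarz inequality give

$$\frac{z'^\top M_tz'}{\|z'\|^2}=\frac{z^\top M_t^3z}{z^\top M_t^2z}\ge\frac{z^\top M_t^2z}{z^\top M_tz}\ge\frac{z^\top M_tz}{\|z\|^2}\ge\Lambda.$$

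If $t\ge1$, then $M_{t-1}\succeq M_t$, so the hypothesis also holds for $z'$ and $M_{t-1}$. Start from $z=u$ and $t=T-1$, and iterate. ∎
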